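# Detectability without persistent excitation: nonuniform observability of systems generated by band-limited signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the complete observability of a linear time-varying system already forces the exponential Gramian estimates of the nonuniform theory. We consider systems with nonuniform bounded growth whose coefficients are band-limited, or are generated from band-limited signals by a polynomial differential equation, under exponential bounds on the generating solution and its variational equation. For these systems, complete observability implies nonuniform complete observability on windows of length $o(|t|)$. Moreover, nonuniform exponential detectability holds if and only if every solution with zero output decays exponentially. No recurrence or persistent excitation is assumed. Among the Denjoy–Carleman classes of bounded functions on the line, observability implies this detectability exactly in those which consist of band-limited functions.

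## 1. Introduction

This article concerns the system
$$\dot x(t)=A(t)x(t),\qquad y(t)=C(t)x(t),\qquad t\in J,\tag{1.1}$$
where $J$ is $\mathbb R_0^+$ or $\mathbb R$, $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^m$, and $A,C$ are continuous. Huerta and Monzón [10] study an observability property which allows the Gramians of (1.1) to deteriorate exponentially in time. We ask when a faster deterioration is possible at all:

*For which coefficients does the qualitative property of observability force exponential Gramian estimates, and with them an exponential observer?*

Throughout, $\Phi_V(t,s)$ is the transition matrix of $\dot x=V(t)x$, and $\operatorname{sinc}t=(\sin t)/t$. The letters $K,c$ denote constants that do not depend on time and may change between occurrences. A function is *exponentially bounded* if its norm is at most $Ke^{c|t|}$. The plant $\dot x=A(t)x$ has *nonuniform bounded growth* if
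$$\|\Phi_A(t,s)\|\le K_0e^{\eta|s|+a|t-s|},\qquad t,s\in J,\tag{1.2}$$
for some $K_0\ge1$ and $\eta,a\ge0$. Equivalently, $\Phi_A(t,0)$ and its inverse are exponentially bounded.

### 1.1. Observability

The observability Gramians $M(t,t+\sigma)$ and $N(t,t+\sigma)$ are the values at $\tau=t$ and $\tau=t+\sigma$, respectively, of
$$\int_t^{t+\sigma}\Phi_A^T(r,\tau)C^T(r)C(r)\Phi_A(r,\tau)\,dr .$$
Following Kalman [14], (1.1) is *completely observable* (CO) if for each $t$ some $M(t,t+\sigma)$ is positive definite. It is *uniformly completely observable* (UCO) if, for one $\sigma$, both Gramians and their inverses are bounded on $J$. *Nonuniform complete observability* (NUCO) [9, 10] requires
$$e^{-2\nu_0|t|}\vartheta_0(\sigma)I\le M(t,t+\sigma)\le e^{2\nu_1|t|}\vartheta_1(\sigma)I\qquad\text{for }\sigma\ge\sigma_0(t),\tag{1.3}$$
with positive functions $\vartheta_0,\vartheta_1,\sigma_0$, together with estimates of the same form for $N$.

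For periodic and, more generally, recurrent coefficients, compactness turns CO into UCO; see [1, 20] for the dual statements. For analytic coefficients, CO is decided by the rank test of Silverman and Meadows [19]. The quantitative versions of that test [2, 17] assume a lower bound on every time window. Berkane's recent criteria [3] characterize UCO through persistent excitation. The sufficient condition for NUCO in [10, Section 4.1] also assumes a lower bound, namely $C^TC\ge c_0e^{-2\gamma_0|t|}I$.

### 1.2. Detectability

A *gain* is a measurable, locally bounded $n\times m$ matrix function $L$. The system is *nonuniformly exponentially detectable* (NUED) *with rate* $\beta>0$ if some gain satisfies
$$\|\Phi_{A-LC}(t,s)\|\le Ke^{\delta|s|-\beta(t-s)},\qquad t\ge s\text{ in }J,\tag{1.4}$$
for some $\delta\ge0$. It is NUED if this holds for some rate. The relation between NUED and NUCO is studied in [10, 11], and uniform detectability is studied in [21]. Observers that need only observability are constructed in [22]. They use additional dynamics to retain the information of an initial interval, and do not provide a gain satisfying (1.4).

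We call a solution of (1.1) *silent* if its output vanishes on $J$. A silent solution solves $\dot e=(A-LC)e$ for every gain, so (1.4) forces it to be $O(e^{-\beta t})$ as $t\to+\infty$. For constant coefficients this necessary condition is also sufficient. For time-varying coefficients it is not, even if they are bounded and entire (Section 6.2).

### 1.3. Novelty of this work

We introduce a ring $\mathcal G$ of signals. It contains the band-limited functions and the bounded trajectories of polynomial control systems with bounded band-limited inputs. Theorem 1 bounds finitely many derivatives of any nonzero member of $\mathcal G$ jointly from below. It extends the classical logarithmic integral theorem to these nonlinearly generated signals.

For systems with coefficients in $\mathcal G$ and nonuniform bounded growth, we obtain two consequences. Theorem 2 shows that CO implies NUCO with windows $\sigma_0(t)=o(|t|)$ and exponential functions $\vartheta_i$. Theorem 4, the main result, shows that NUED is equivalent to the exponential decay of the silent solutions, with the same rate. In contrast with the criteria above, neither recurrence nor any lower bound on the excitation is assumed.

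Finally, Theorem 5 shows that band-limitation is the exact threshold in the Denjoy–Carleman scale. Proposition 2 shows that the windows, and the subexponential nonuniformity obtained for bounded band-limited coefficients, cannot be improved.

### 1.4. Structure of the article

Section 2 introduces the signals and weights. Section 3 proves the Gramian estimates, and Section 4 gives examples. Section 5 constructs the observer. Section 6 contains the main result and the counterexamples.

## 2. Band-limited signals: basic notions and preliminaries

### 2.1. Band-limited functions

Let $\mathcal R$ be the set of functions $\mathbb R\to\mathbb R$ of at most polynomial growth that extend to entire functions of exponential type. We call them *band-limited*. By the Paley–Wiener–Schwartz theorem, they are the real tempered distributions whose Fourier transform has compact support. The set $\mathcal R$ is an integral domain closed under differentiation.

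A measurable function $\omega:\mathbb R\to[0,+\infty]$ is *Poisson integrable* if $\int_{\mathbb R}\omega(t)(1+t^2)^{-1}dt<\infty$. We use four classical results.

**Proposition 1.**

1. (Bernstein [5].) *If $f$ has exponential type at most $\Omega$ and is bounded on $\mathbb R$, then $\|f'\|_\infty\le\Omega\|f\|_\infty$.*
2. (Logarithmic integral [16, Chapter III].) *If $f\in\mathcal R\setminus\{0\}$, then $\big|\log|f|\big|$ is Poisson integrable.*
3. (Beurling–Malliavin [4].) *If $\omega\ge0$ is Lipschitz and Poisson integrable, then some $f\in\mathcal R\setminus\{0\}$ satisfies $|f|\le e^{-\omega}$ on $\mathbb R$.*
4. (Kolmogorov [15].) *For smooth $f$ on $\mathbb R$ and $0<j<k$, $\|f^{(j)}\|_\infty\le2\|f\|_\infty^{1-j/k}\|f^{(k)}\|_\infty^{j/k}$.*

### 2.2. Short weights

**Definition 1.** A *short weight* is a Poisson integrable function $\omega:\mathbb R\to[1,\infty)$ with Lipschitz constant at most $1/4$.

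Every short weight is $o(|t|)$. Indeed, if $\omega(t)\ge\theta|t|$ with $0<\theta\le1\le|t|$, then $\omega\ge\theta|t|/2$ on the interval of radius $\theta|t|/2$ about $t$. This interval contributes to the integral at least a positive constant depending only on $\theta$, so such $t$ form a bounded set.

The next lemma uses the short systems of intervals of Beurling–Malliavin theory (see [16]).

**Lemma 1.** *For every Poisson integrable $\omega_0$ there is a short weight $\omega$ such that each interval $[t,t+\omega(t)]$ contains an interval $[r,r+1]$ with $\omega_0(r)\le\omega(t)$.*

*Proof.* Call a dyadic interval $D=[k2^j,(k+1)2^j)$, $j\ge0$, *bad* if $\omega_0>|D|$ throughout $D$. Since $\omega_0$ is finite almost everywhere, each bad interval lies in a maximal one. The maximal bad intervals $D_i$ are disjoint. Let $l_i$ be their lengths and $c_i$ their centres. Since $|t|\le2|c_i|$ on $D_i$,
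$$\sum_i\frac{l_i^2}{1+4c_i^2}\le\int_{\mathbb R}\frac{\omega_0(t)}{1+t^2}\,dt<\infty.\tag{2.1}$$
Define
$$\omega(t)=8+\sup_i\big(11l_i-\tfrac14|t-c_i|\big)_+ ,$$
an empty supremum being zero. The $i$-th term is supported in $|t-c_i|\le44l_i$, and (2.1) gives $44l_i\le|c_i|/2$ for all but finitely many $i$. Hence the supremum is locally finite and, again by (2.1), $\omega$ is a short weight.

The interval $[t,t+\omega(t)/2]$ contains a dyadic interval $D$ with $|D|\ge\omega(t)/8$. If $D\subset D_i$, then $l_i\ge\omega(t)/8$ and $|t-c_i|\le(\omega(t)+l_i)/2$. This would give
$$\omega(t)>10l_i-\omega(t)/8\ge9\omega(t)/8,$$
which is impossible. So $D$ is not bad, and some $r\in D$ satisfies $\omega_0(r)\le|D|\le\omega(t)$. Also $r+1\le t+\omega(t)$. ∎

### 2.3. Signals generated by band-limited functions

Let $\mathcal R[\zeta]$ be the ring of polynomials in $\zeta=(\zeta_1,\dots,\zeta_d)$ with coefficients in $\mathcal R$.

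**Definition 2.** A function $h:J\to\mathbb R$ belongs to $\mathcal G$ if $h(t)=g(t,z(t))$ for some $d$, some $g\in\mathcal R[\zeta]$, and some solution $z:J\to\mathbb R^d$ of an equation
$$\dot z=F(t,z),\qquad F\in\mathcal R[\zeta]^d,\tag{2.2}$$
such that:

- **(G1)** $z$ is exponentially bounded;
- **(G2)** the variational equation $\dot v=\partial_\zeta F(t,z(t))v$ has nonuniform bounded growth.

Both conditions hold automatically when $z$ and the coefficients of $F$ are bounded.

**Lemma 2.** *The set $\mathcal G$ is a ring of real analytic, exponentially bounded functions. It contains $\mathcal R$ and is closed under differentiation. If $A$ has entries in $\mathcal G$ and satisfies (1.2), then $\Phi_A(t,0)$ has entries in $\mathcal G$.*

*Proof.* Solutions of (2.2) are analytic, and (G1) gives the exponential bound. Taking $F=0$ gives $\mathcal R\subset\mathcal G$. Sums and products are obtained by juxtaposing two equations (2.2). The derivative of $h$ is represented by $\partial_tg+\partial_\zeta g\,F$.

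For the last assertion, write $A(t)=\mathbf A(t,z(t))$ and append $\dot X=\mathbf A(t,z)X$, $X(0)=I$, to (2.2). Condition (G1) follows from (1.2). The new variational equation is block triangular. Its diagonal blocks have nonuniform bounded growth and its off-diagonal block is exponentially bounded. By variation of constants its transition matrix is bounded by $Ke^{c(|t|+|s|)}$, which gives (G2). ∎

We work under one of the following hypotheses on (1.1).

- **(H1)** The entries of $A$ and $C$ belong to $\mathcal G$, and (1.2) holds.
- **(H2)** The entries of $A$ and $C$ are bounded and band-limited.

Hypothesis (H2) implies (H1) with $\eta=0$.

## 3. Observability framework

### 3.1. A Łojasiewicz inequality with band-limited parameters

The next lemma places an exact zero near each approximate zero of a time-dependent polynomial map. Deriving such inequalities from the Tarski–Seidenberg theorem is Hörmander's method [8]. Here we also need to control the dependence on $t$.

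**Lemma 3.** *Let $G\in\mathcal R[\zeta]^p$. There are an integer $\ell\ge1$ and a Poisson integrable $\omega_1$ with the following property. If*
$$0<u\le e^{-\omega_1(t)},\qquad|\zeta|\le1/u,\qquad|G(t,\zeta)|<u^\ell,$$
*then $G(t,\zeta')=0$ for some $\zeta'\in\mathbb R^d$ with $|\zeta'-\zeta|<u$.*

*Proof.* Write $G(t,\zeta)=\Gamma(b(t),\zeta)$, where $b(t)$ is the vector of coefficients of $G$ and $\Gamma$ is a real polynomial map. For an arbitrary real vector $b$ and $u\in(0,1]$, let $E(b,u)$ be the set of $\zeta\in\mathbb R^d$ such that $|\zeta|\le1/u$ and $\Gamma(b,\cdot)$ has no real zero at distance less than $u$ from $\zeta$. This set is compact, so
$$\psi(b,u)=\min\big(\{1\}\cup\{|\Gamma(b,\zeta)|:\zeta\in E(b,u)\}\big)$$
lies in $(0,1]$. It suffices to prove $\psi(b(t),u)\ge u^\ell$ for $u\le e^{-\omega_1(t)}$.

The graph of $\psi$ is defined by a first-order formula over the reals. By the Tarski–Seidenberg theorem [6], it is a Boolean combination of sign conditions on finitely many polynomials
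$$P_i(b,u,v)=\sum_kP_{ik}(b,u)v^k.$$
For each $(b,u)$, some $P_i(b,u,\cdot)$ is not the zero polynomial and vanishes at $v=\psi(b,u)$. Otherwise all signs would be constant for $v$ near $\psi(b,u)$, and the graph would contain a vertical segment. For this $i$, let $k$ be the least index with $P_{ik}(b,u)\ne0$. Dividing the equation by $\psi^k$ gives
$$0<|P_{ik}(b,u)|\le\psi(b,u)\sum_{k'>k}|P_{ik'}(b,u)|.\tag{3.1}$$

Choose $\ell$ larger than all the degrees in $u$, and expand
$$P_{ik}(b(t),u)=\sum_{j<\ell}q_{ikj}(t)u^j,\qquad q_{ikj}\in\mathcal R.$$
Let $Q_+(t)$ be the sum and $Q_-(t)$ the minimum of the numbers $|q_{ikj}(t)|$, over all triples with $q_{ikj}\not\equiv0$. Put $\omega_1=\log(2Q_+/Q_-)$, with value $+\infty$ where $Q_-=0$. By Proposition 1(2), $\omega_1$ is Poisson integrable.

Let $0<u\le Q_-(t)/(2Q_+(t))$, and take $b=b(t)$ in (3.1). If $j$ is the least index with $q_{ikj}\not\equiv0$, then
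$$|P_{ik}(b(t),u)|\ge u^j\big(Q_-(t)-uQ_+(t)\big)\ge\tfrac12u^{\ell-1}Q_-(t).$$
The sum in (3.1) is at most $Q_+(t)$. Therefore $\psi(b(t),u)\ge u^{\ell-1}Q_-(t)/(2Q_+(t))\ge u^\ell$. ∎

### 3.2. A lower bound for generated signals

**Theorem 1.** *Let $h\in\mathcal G$, $h\not\equiv0$. There are $p\ge1$, $\kappa\ge0$ and a Poisson integrable $\omega_0$ such that*
$$\sum_{k<p}|h^{(k)}(t)|\ge e^{-\kappa|t|-\omega_0(t)},\qquad t\in J.\tag{3.2}$$
*If $h\in\mathcal R$, one can take $p=1$ and $\kappa=0$.*

The idea is that a violation of (3.2) produces a nearby solution of (2.2) along which $g$ vanishes identically. This solution stays close to $z$ up to a time where $h\ne0$, a contradiction. Step 1 is the standard ascending chain argument (see, e.g., [18]), applied over the field of fractions of $\mathcal R$.

*Proof.* The last assertion is Proposition 1(2). In general, let $h(t)=g(t,z(t))$ as in Definition 2.

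*Step 1: finitely many derivatives suffice.* Put $g_0=g$ and $g_{k+1}=\partial_tg_k+\partial_\zeta g_k\,F$. Let $\mathbb K$ be the field of fractions of $\mathcal R$. By Hilbert's basis theorem, the chain of ideals $(g_0,\dots,g_k)$ of $\mathbb K[\zeta]$ stabilizes. Clearing denominators, we obtain $p\ge1$, $q\in\mathcal R\setminus\{0\}$ and $a_k\in\mathcal R[\zeta]$ with
$$q\,g_p=\sum_{k<p}a_kg_k.\tag{3.3}$$

Set $G=(g_0,\dots,g_{p-1})$. Suppose that $q(t)\ne0$ and that a solution $w$ of (2.2) satisfies $G(t,w(t))=0$. By (3.3), the function $r\mapsto g(r,w(r))$ solves a homogeneous linear equation of order $p$, regular near $r=t$, with zero initial data. It therefore vanishes near $t$. By analyticity, it vanishes on the whole interval of existence of $w$.

*Step 2: nearby solutions stay close.* Fix $t_*\in J$ with $h(t_*)\ne0$. For $t\in J$, let $S$ be the segment joining $t$ and $t_*$. Let $\Psi$ be the transition matrix of the variational equation. By (G1) and (G2), there is $\Lambda=\Lambda(t)=Ke^{c|t|}\ge1$ which bounds $|S|$, $|z(t)|$ and $\|\Psi(r,r')\|$ for $r,r'\in S$, and for which
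$$|F(r,z(r)+v)-F(r,z(r))-\partial_\zeta F(r,z(r))v|\le\Lambda|v|^2,\qquad r\in S,\ |v|\le1.$$

Let $0<u\le1/(8\Lambda^4)$, and let $w$ solve (2.2) with $|w(t)-z(t)|\le u$. Follow $w$ from $t$ towards $t_*$. As long as $|w-z|\le2\Lambda u$, variation of constants gives
$$|w(r)-z(r)|\le\Lambda u+\Lambda^3(2\Lambda u)^2\le\tfrac32\Lambda u.$$
By continuation, $w$ exists on $S$ and $|w(t_*)-z(t_*)|\le2\Lambda u$.

*Step 3: conclusion.* Choose $\varepsilon\in(0,1/8]$ such that $g(t_*,\cdot)$ has no zero in the closed ball of radius $2\varepsilon$ about $z(t_*)$. Take $\ell$ and $\omega_1$ from Lemma 3. Let $t\in J$ satisfy $q(t)\ne0$ and $\omega_1(t)<\infty$, and put
$$u=\varepsilon\Lambda(t)^{-4}e^{-\omega_1(t)}.$$

Suppose that $|G(t,z(t))|<u^\ell$. Since $|z(t)|\le1/u$, Lemma 3 gives a zero $\zeta'$ of $G(t,\cdot)$ with $|\zeta'-z(t)|<u$. By Step 2, the solution with $w(t)=\zeta'$ reaches $t_*$ and satisfies $|w(t_*)-z(t_*)|\le2\varepsilon$. By Step 1, $g(t_*,w(t_*))=0$. This contradicts the choice of $\varepsilon$.

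Hence $|G(t,z(t))|\ge u^\ell$. The components of $G(t,z(t))$ are $h(t),\dots,h^{(p-1)}(t)$. So (3.2) holds with $\kappa=4c\ell$ and $\omega_0=\ell\omega_1+\ell\log(K^4/\varepsilon)$, redefined as $+\infty$ on the discrete zero set of $q$. ∎

### 3.3. Nonuniform complete observability with short windows

**Definition 3.** The system (1.1) is *NUCO with short windows* if there are $\nu,\mu\ge0$ and a short weight $\omega$ such that
$$e^{-2\nu|t|-\mu\sigma}I\le M(t,t+\sigma),\ N(t,t+\sigma)\le e^{2\nu|t|+\mu\sigma}I\tag{3.4}$$
for all $t\in J$ and $\sigma\ge\omega(t)$.

**Remark 1.** Some restriction on $\sigma_0$ and $\vartheta_i$ is needed, since otherwise every CO system satisfies (1.3). To see this, choose $s_k\uparrow\infty$ with $M(t,t+s_k)>0$ on $J\cap[-k,k]$, and put $\sigma_0(t)=s_{\lfloor|t|\rfloor+1}$. For $s_k\le\sigma<s_{k+1}$, let $\vartheta_0(\sigma)$ and $\vartheta_1(\sigma)$ be the extreme eigenvalues of $M(t,t+\sigma)$ over that compact set. Then (1.3) holds with $\nu_0=\nu_1=0$, and $N$ is treated in the same way. The CO systems of Section 6.2 that are not NUED therefore show that the implication from NUCO to NUED in [10, Theorem 9] requires such a restriction. We do not use that theorem.

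**Theorem 2.** *Under (H1), the system (1.1) is CO if and only if it is NUCO with short windows. Under (H2), one can take $\nu=0$.*

*Proof.* Clearly (3.4) implies CO. Assume CO. Under (H2), all derivatives of $A$ and $C$ are bounded by Proposition 1(1), and every coefficient of $|t|$ in the exponents below can be taken to be zero.

*Step 1: derivatives of the output.* As in [19], put $C_0=C$ and $C_{k+1}=\dot C_k+C_kA$, so that $y^{(k)}=C_kx$. The rows of the matrices $C_k(0)$ span $\mathbb R^n$, since otherwise analyticity would give a nonzero silent solution. Select $n$ rows of $C_0,\dots,C_{p_0}$ that are independent at $t=0$. Let $R(t)$ be the square matrix they form, and put $\Delta=\det R$.

Then $\Delta\in\mathcal G\setminus\{0\}$, and $\Delta\in\mathcal R$ under (H2). Take $p,\kappa,\omega_0$ from Theorem 1 for $h=\Delta$, and set $p_1=p+p_0$.

Fix $t\in J$ with $\omega_0(t)<\infty$ and a unit vector $\xi$. Let $y(r)=C(r)\Phi_A(r,t)\xi$. The components of $Y(r)=R(r)\Phi_A(r,t)\xi$ are among those of $y(r),\dots,y^{(p_0)}(r)$, and
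$$\Delta(r)\xi=\Phi_A(t,r)\operatorname{adj}R(r)\,Y(r).$$
Differentiate this identity up to $p-1$ times at $r=t$. The derivatives of $\Phi_A(t,r)\operatorname{adj}R(r)$ there are polynomials in the entries of $A$, $C$ and their derivatives at $t$. By (3.2), there is $\Lambda=Ke^{c|t|}\ge1$, independent of $\xi$, such that
$$\sum_{k<p_1}|y^{(k)}(t)|\ge\theta:=\Lambda^{-1}e^{-\kappa|t|-\omega_0(t)}.$$
By (1.2), we may choose $\Lambda$ so that also $|y^{(p_1)}|\le\Lambda$ on $[t,t+1]$.

*Step 2: windows of length one.* Let $T$ be the Taylor polynomial of $y$ at $t$ of degree $p_1-1$. Equivalence of norms on polynomials of bounded degree, followed by rescaling, gives a constant $c_0\in(0,1]$ with
$$\Big(\frac1\tau\int_t^{t+\tau}|T|^2\Big)^{1/2}\ge c_0\theta\tau^{p_1-1},\qquad0<\tau\le1.$$
On $[t,t+\tau]$ we have $|y-T|\le\Lambda\tau^{p_1}$. The choice $\tau=c_0\theta/(2\Lambda)$ therefore yields $\int_t^{t+\tau}|y|^2\ge\tau^{2p_1+1}$. Since $\xi$ is arbitrary, there are $\kappa_2\ge0$ and a Poisson integrable $\omega_2$ such that
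$$M(t,t+1)\ge e^{-\kappa_2|t|-\omega_2(t)}I,\qquad t\in J.\tag{3.5}$$

*Step 3: short windows.* Let $\omega$ be given by Lemma 1 for $\omega_2$, and let $\sigma\ge\omega(t)$. There is $[r,r+1]\subset[t,t+\sigma]$ with $\omega_2(r)\le\sigma$. For $\tau=t$ or $\tau=t+\sigma$, the corresponding Gramian is at least
$$\Phi_A^T(r,\tau)M(r,r+1)\Phi_A(r,\tau)\ge\|\Phi_A(\tau,r)\|^{-2}e^{-\kappa_2|r|-\sigma}I.$$
Now (1.2), $|r|\le|t|+\sigma$ and $\sigma\ge1$ give the lower bounds in (3.4). The upper bounds follow from (1.2) and the exponential bound on $C$. ∎

**Corollary 1.** *Let $A,B$ have entries in $\mathcal G$, and assume (1.2). If $\dot x=Ax+Bu$ is completely controllable, then its two controllability Gramians satisfy (3.4). In particular, it is nonuniformly completely controllable in the sense of [10, 12], with windows $o(|t|)$.*

*Proof.* These Gramians are the observability Gramians of the adjoint pair $(-A^T,B^T)$, as noted in [10, Theorem 3]. That pair satisfies (H1). ∎

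## 4. Examples

### 4.1. Example 1

The plant $\dot x=-t\sin t\,x$ has $\Phi_A(t,0)=e^{t\cos t-\sin t}$, so it satisfies (1.2). Theorem 2 applies to every output $y=h(t)x$ with $h\in\mathcal G\setminus\{0\}$. Possible choices are $\operatorname{sinc}t$, $1-\tanh t$, and $\cos\varphi(t)$ with $\varphi\in\mathcal R$ nonconstant. The second is generated by $\dot z=1-z^2$. The third is generated by a plane rotation with angular velocity $\dot\varphi$.

### 4.2. Example 2

Consider $\dot z=f(z,u(t))$, $y=g(z,u(t))$, with $f,g$ polynomial and $u$ bounded and band-limited. The linearization along any solution that is bounded on $J$ satisfies (H1). Thus the Silverman–Meadows rank condition at a single instant implies (3.4) on all of $J$.

For instance, take the Duffing equation $\ddot z+\dot z+z+\theta z^3=u(t)$, with output $z$ and with the unknown constant $\theta$ as a third state. Its linearization is
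$$\ddot\xi+\dot\xi+(1+3\theta z^2)\xi+z^3\chi=0,\qquad\dot\chi=0,\qquad y=\xi.$$
Along every bounded solution $z\not\equiv0$ this system is CO, and hence NUCO with short windows. If $z(t)\to0$ it is not UCO, because the output produced by the state $(\xi,\dot\xi,\chi)=(0,0,1)$ at time $t$ tends to zero on windows of fixed length.

### 4.3. Example 3

Theorem 2 with $A=0$ and $C=h$ shows that a nonzero $h\in\mathcal G$ cannot decay faster than every exponential. Consequently, if the outputs of two bounded solutions of the polynomial system in Example 2 approach each other faster than every exponential, then they coincide on $J$.

## 5. Detectability with short windows

We use the classical observer built from an exponentially weighted Gramian; compare [7, 13]. The Lipschitz bound on $\omega$ keeps the growth of the windows from cancelling the convergence rate.

**Theorem 3.** *Assume (1.2), (3.4) and $\|C(t)\|\le Ke^{\gamma|t|}$ with $\gamma\ge0$. Put $\delta_0=2\nu+\eta+\gamma$. For every $\beta>0$ there are a continuous gain $L$ and a constant $k_\beta$ such that, for $t\ge s$ in $J$,*
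$$\|L(t)\|\le e^{\delta_0|t|+k_\beta\omega(t)},\qquad\|\Phi_{A-LC}(t,s)\|\le e^{\delta_0|s|+k_\beta\omega(s)-\beta(t-s)}.\tag{5.1}$$
*In particular, (1.4) holds with every $\delta>\delta_0$.*

*Proof.* For $\lambda>a+\gamma$, define
$$P(t)=\int_{J\cap(-\infty,t]}e^{-2\lambda(t-r)}\Phi_A^T(r,t)C^T(r)C(r)\Phi_A(r,t)\,dr.$$
If $J=\mathbb R_0^+$, add the term $e^{-2\lambda t}\Phi_A^T(0,t)\Phi_A(0,t)$. In both cases,
$$\dot P=C^TC-2\lambda P-A^TP-PA,\qquad\|P(t)\|\le Ke^{2(\eta+\gamma)|t|}.$$

Put $\sigma=2\omega(t)$, so that $\omega(t-\sigma)\le\omega(t)+\sigma/4\le\sigma$. If $t-\sigma\in J$, then $P(t)\ge e^{-2\lambda\sigma}N(t-\sigma,t)$. By (3.4),
$$\|P(t)^{-1}\|\le Ke^{2\nu|t|+2k\omega(t)},\qquad k=2\lambda+2\nu+\mu.\tag{5.2}$$
The remaining values of $t$ occur only for $J=\mathbb R_0^+$. They lie in a compact interval on which $P$ is continuous and positive definite, so (5.2) holds on all of $J$.

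Take $L=\frac12P^{-1}C^T$. Along $\dot e=(A-LC)e$ we have $\frac{d}{dt}e^TPe=-2\lambda e^TPe$. Using $|t|\le|s|+(t-s)$ and $\omega(t)\le\omega(s)+(t-s)/4$, we obtain
$$\begin{aligned}\|\Phi_{A-LC}(t,s)\|&\le\|P(t)^{-1}\|^{1/2}\|P(s)\|^{1/2}e^{-\lambda(t-s)}\\&\le Ke^{(\nu+\eta+\gamma)|s|+k\omega(s)}e^{-(\lambda-\nu-k/4)(t-s)}.\end{aligned}$$
The rate $\lambda-\nu-k/4=\lambda/2-3\nu/2-\mu/4$ exceeds $\beta$ for large $\lambda$. The bound on $L$ follows from (5.2). Since $\omega\ge1$, the constants can be absorbed into $k_\beta$. The last assertion follows from $\omega(s)=o(|s|)$. ∎

## 6. Observability and detectability; main result

**Theorem 4.** *Assume (H1).*

1. *For each $\beta>0$, the system (1.1) is NUED with rate $\beta$ if and only if every silent solution is $O(e^{-\beta t})$ as $t\to+\infty$. The gain can then be chosen continuous and exponentially bounded. In particular, the system is NUED if and only if every silent solution decays exponentially.*
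2. *The following are equivalent: the system is CO; it is NUCO with short windows; it is NUED with every rate. In this case (5.1) is attainable for every $\beta$, with $\delta_0$ and $\omega$ independent of $\beta$. Under (H2) one can take $\delta_0=0$.*

### 6.1. Proof of main result

We begin with (2). Theorems 2 and 3 lead from CO to the other two properties and to (5.1). Under (H2) we have $\nu=\eta=\gamma=0$.

Conversely, suppose the system is not CO. Then some nonzero solution has zero output on an interval, and it is silent by analyticity. By (1.2) it satisfies $|x(t)|\ge K_0^{-1}e^{-(\eta+a)t}|x(0)|$ for $t\ge0$. So no rate $\beta>\eta+a$ is attainable.

In (1), necessity was noted in Section 1.2. For sufficiency, put $X(t)=\Phi_A(t,0)$ and fix $c\ge0$ with $\|X(t)^{\pm1}\|\le Ke^{c|t|}$. Let $\Pi$ be the orthogonal projector onto
$$\mathcal N=\{\xi\in\mathbb R^n:CX\xi\equiv0\}.$$
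Write $I-\Pi=UU^T$, where $U$ has orthonormal columns. If $\mathcal N=\mathbb R^n$, take $L=0$ and omit the terms containing $U$ below.

By Lemma 2, $\tilde C=CXU$ has entries in $\mathcal G$. The pair $(0,\tilde C)$ has no nonzero silent solution, so it is CO. By part (2), there is a continuous, exponentially bounded $\tilde L$ with
$$\|\Phi_{-\tilde L\tilde C}(t,s)\|\le Ke^{\delta'|s|-(\beta+c)(t-s)},\qquad t\ge s.$$
Set $L=XU\tilde L$. Since $CX=\tilde CU^T$, the substitution $e=X\xi$ turns the error equation into $\dot\xi=-U\tilde L\tilde CU^T\xi$. Hence
$$\Phi_{A-LC}(t,s)=X(t)U\Phi_{-\tilde L\tilde C}(t,s)U^TX(s)^{-1}+X(t)\Pi X(s)^{-1}.$$

The first term has norm at most $Ke^{(2c+\delta')|s|-\beta(t-s)}$. For the second, the hypothesis gives $\|X(t)\Pi\|\le Ke^{-\beta t}$ when $t\ge0$. When $s\le t\le0$, we have $\|X(t)\Pi\|\le Ke^{c|s|}\le Ke^{c|s|-\beta t}$. In both cases the second term has norm at most $Ke^{(2c+\beta)|s|-\beta(t-s)}$. This proves (1.4).

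Finally, the silent solutions form a finite-dimensional space. If each of them decays exponentially, they have a common rate. ∎

### 6.2. Counterexamples

Most of our counterexamples have the form
$$\dot x_1=f(t)x_2,\qquad\dot x_2=\alpha(t)x_2,\qquad y=x_1,\tag{6.1}$$
with $\alpha\ge1$. This system is CO whenever $f$ is analytic and not identically zero.

**Lemma 4.** *For (6.1), every gain and all $t\ge s$ in $J$ satisfy*
$$1\le\|\Phi_{A-LC}(t,s)\|\,e^{-\int_s^t\alpha}+\max_{s\le r\le t}\|\Phi_{A-LC}(t,r)\|\,|f(r)|.\tag{6.2}$$

*Proof.* Let $E(r)=\exp(-\int_r^t\alpha)$ and $v=(0,E)^T$. Since $Cv=0$, we have $\dot v=(A-LC)v-(fE,0)^T$. Apply variation of constants on $[s,t]$, and use $|v(t)|=1$ and $\int_s^tE\le1$. ∎

For a positive sequence $(m_k)_{k\ge1}$, the *Denjoy–Carleman class* $\mathcal C\{m_k\}$ consists of the bounded smooth functions $f$ on $\mathbb R$ with $\|f^{(k)}\|_\infty\le K^km_k$ for some $K$ and all $k\ge1$.

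**Theorem 5.** *The following are equivalent:*

1. *every CO system with entries in $\mathcal C\{m_k\}$ is NUED;*
2. *$\liminf_k m_k^{1/k}<\infty$;*
3. *every function in $\mathcal C\{m_k\}$ is band-limited.*

*Proof.* Assume (2), and let $f\in\mathcal C\{m_k\}$. Letting $k\to\infty$ along a suitable subsequence in Proposition 1(4), we obtain $\|f^{(j)}\|_\infty\le2\|f\|_\infty\Omega^j$ for some $\Omega$ and all $j$. The Taylor series of $f$ then gives (3). Theorem 4 shows that (3) implies (1).

It remains to refute (1) when $m_k^{1/k}\to\infty$. Decreasing the sequence, we may assume $m_k\le\sqrt{k!}$. We use products of sinc functions, a classical device in the theory of these classes.

For positive integers $j,T$, let $\varphi_{j,T}(t)=\operatorname{sinc}(t/T)^{j^2T}$. This function has type $j^2$, is bounded by $1$, and equals $1$ at the origin. Its derivative is
$$j^2\operatorname{sinc}(t/T)^{j^2T-1}\operatorname{sinc}'(t/T).$$
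This tends to zero uniformly as $T\to\infty$, because $\operatorname{sinc}'(0)=0$ and $|\operatorname{sinc}|$ stays away from $1$ outside each neighbourhood of $0$. By Bernstein's inequality, each higher derivative also tends to zero uniformly.

Starting with $f_0=1$, we choose $T_j$ inductively so that $f_j=f_{j-1}\varphi_{j,T_j}$ satisfies
$$\|f_j^{(k)}\|_\infty<m_k\qquad\text{for all }k\ge1.$$
Whatever $T_j$ is, Bernstein's inequality gives $\|f_j^{(k)}\|_\infty\le(1^2+\dots+j^2)^k$. This is less than $m_k$ except for finitely many $k$. For those $k$, Leibniz's rule gives $\|f_j^{(k)}\|_\infty\le\|f_{j-1}^{(k)}\|_\infty+o(1)$ as $T_j\to\infty$. So a large $T_j$ works.

By the Arzelà–Ascoli theorem, a subsequence of $(f_j)$ converges locally uniformly, with all derivatives, to a function $f$. It satisfies $f(0)=1$, $|f|\le1$ and $\|f^{(k)}\|_\infty\le m_k\le\sqrt{k!}$. In particular, $f$ is entire. Moreover,
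$$|f(t)|\le|\varphi_{j,T_j}(t)|\le e^{-j^2T_j}\qquad\text{for }t\ge3T_j.$$
With this $f$ and $\alpha=1$, the system (6.1) is CO and has entries in $\mathcal C\{m_k\}$. If (1.4) held, then (6.2) with $s=3T_j$ and $t=(3+j)T_j$ would give
$$1\le Ke^{(3\delta-j)T_j}+Ke^{(\delta(3+j)-j^2)T_j}.$$
The right side tends to zero as $j\to\infty$, a contradiction. ∎

The next result shows that no single window of size $o(t)$ serves all the systems satisfying (H2). It also shows that every short weight occurs as a lower bound for the nonuniformity of the observer.

**Proposition 2.**

1. *Let $\sigma_0(t)>0$ with $\sigma_0(t)=o(t)$ as $t\to+\infty$. There are a scalar CO system satisfying (H2) and times $t_j\to+\infty$ such that $M(t_j,t_j+\sigma_0(t_j))\le e^{-jt_j}$.*
2. *For every short weight $\omega$ there is a planar CO system satisfying (H2) with the following property. If a gain and a Lipschitz function $\rho\ge0$ satisfy $\|\Phi_{A-LC}(t,s)\|\le e^{\rho(s)}$ for all $t\ge s$ in $J$, then $\omega\le K(1+\rho)$ on $J$, with $K$ depending only on the Lipschitz constant of $\rho$.*

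*Proof.* (1) Put $T_j=2^jn_j$ and $t_j=\pi T_j$. Choose the positive integer $n_j$ so large that $\sigma_0(t_j)/t_j\le e^{-\pi j2^j}$, and let
$$f(t)=\prod_{j\ge1}\operatorname{sinc}(t/T_j)^{n_j}.$$
The product converges locally uniformly in $\mathbb C$, since $\sum n_j/T_j^2<\infty$. It has type at most $\sum n_j/T_j=1$, is bounded by $1$ on $\mathbb R$, and satisfies $f(0)=1$. The $j$-th factor gives
$$|f(t)|\le\big(\sigma_0(t_j)/t_j\big)^{n_j}\le e^{-jt_j}\qquad\text{on }[t_j,t_j+\sigma_0(t_j)].\tag{6.3}$$
For $\dot x=0$, $y=fx$, the Gramian on this interval is at most $t_je^{-2jt_j}\le e^{-jt_j}$.

(2) Take (6.1) with $\alpha=1$ and with $f$ from Proposition 1(3), so that $|f|\le e^{-\omega}$. Apply (6.2) with $t=s+\rho(s)+1$. Some $r\in[s,t]$ then satisfies $e^{\rho(r)-\omega(r)}\ge1-e^{-1}$, so $\omega(r)\le\rho(r)+1$. Since $r-s\le\rho(s)+1$, we conclude that
$$\omega(s)\le\big(\tfrac54+\operatorname{Lip}\rho\big)(1+\rho(s)).\qquad∎$$

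Taking $\sigma_0(t)=1+\sqrt{|t|}$ in part (1) gives a CO system satisfying (H2) for which (1.3) fails with every constant window. So the time-dependent window allowed in [10] is necessary even for this class.

**Remark 2.** Inequality (6.2) also shows that three other features of Theorem 4 are needed.

- *Condition (G2).* The function $f=e^{-t^2}$ is a bounded solution of $\dot z=-2tz$. With $\alpha=1$, the system (6.1) is not NUED: insert (1.4) in (6.2), and let $t\to\infty$ and then $s\to\infty$.
- *The exponent $\delta_0$ under (H1).* For $f=1-\tanh t\le2e^{-2t}$ and $\alpha=1$, the same argument gives $\delta\ge2$ in (1.4) for every gain.
- *The growth condition (1.2).* Take $f$ from (6.3) with $\sigma_0\equiv1$, and $\alpha=1+t^2$. All coefficients belong to $\mathcal R$ and the system is CO. However, (1.4) and (6.2) on $[t_j,t_j+1]$ would give $1\le Ke^{\delta t_j-t_j^2}+Ke^{\delta(t_j+1)-jt_j}$, which fails for large $j$.

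## 7. Conclusions

For systems with nonuniform bounded growth and coefficients in $\mathcal G$, exponential Gramian estimates follow from observability alone. Detectability then has the same description as in the time-invariant case: the silent solutions must decay exponentially. This covers the linearizations of polynomial control systems along bounded trajectories with bounded band-limited inputs, whether or not the inputs are persistently exciting.

For observable systems with bounded band-limited coefficients, the nonuniformity of the observer is subexponential and is described sharply by weights with a convergent logarithmic integral. In any Denjoy–Carleman class that contains a function which is not band-limited, observability no longer implies detectability.

The proof of Theorem 1 uses the polynomial form of $F$ and $g$ through Hilbert's basis theorem and the Tarski–Seidenberg theorem. We do not know whether it extends to arbitrary real analytic nonlinearities along bounded trajectories.
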